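# Ideal Words as Log-Marginals: A Short Proof that Decomposability Is Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Trager et al. (ICCV 2023). The theorem says that, in a vision-language model whose image embeddings span the embedding space, the text embeddings of composite concepts are sums of one vector per factor exactly when the factors are independent given each image. Earlier proofs build candidate summands by averaging and then show that nothing is left over. We instead use a basis of image embeddings as coordinates. In these coordinates, the logarithm of the independence identity is already the desired decomposition. No centering, interaction decomposition or auxiliary lemma is needed.

## 1. Introduction

A phrase such as "a red car" is assembled from separate choices, here a color and an object. A vision-language model (VLM) such as CLIP [7] encodes the whole phrase as a single vector, and it is natural to ask when that vector is a sum of one contribution from each choice. Trager et al. [1] call such contributions, suitably centered, *ideal words*. Their central theoretical result (Proposition 7 and its corollary) states that ideal words exist precisely when the model regards the choices as conditionally independent given any image.

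In this paper, we prove this equivalence by a change of basis. The inner product of a text vector with an image vector is a log-probability, up to a constant. If we choose images whose embeddings form a basis, then the *coordinates* of a text vector are log-probabilities, and a product of probabilities is a sum of vectors. Our contributions are the following:

- We prove the theorem of [1] under its original hypotheses. The only fact used from linear algebra is the existence of a dual basis (Section 3), and the direction that produces the decomposition is a single substitution (Section 4 and Appendix A).
- We read off from the proof a formula for ideal words in terms of single-factor probabilities. We also show that the same substitution handles interacting factors and image embeddings that do not span (Section 4).

## 2. Related Work

We know of two earlier proofs of the equivalence. The original one [1] centers the logarithms of the probabilistic factors, averages the embeddings over slices of the set of concepts, and matches the two constructions. A later paper [2] recovers the result from a more general correspondence for softmax models. That correspondence is formulated through a decomposition of the embedding into $2^k$ interaction components, where $k$ is the number of factors. Appendix B compares both with our argument.

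The ingredients we use are not new. Mikolov et al. [4, Section 5] observed informally that sums of word vectors correspond to products of context distributions, and Gittens et al. [6] made this precise for the skip-gram model. Recovering word vectors from log-probabilities through a pseudo-inverse appears in Arora et al. [5] and in Allen and Hospedales [3]. The latter is the closest precedent for our key step. Their Theorem 1 applies the pseudo-inverse of the context matrix to an identity between vectors of pointwise mutual information, and so compares a word vector with a sum of vectors of actual words, up to error terms. Ideal words need not be vectors of actual words, and this freedom is what makes the same step exact in our setting. The passage from a factorization to independence is standard [10], and we argue it essentially as in [1]. Our contribution is the observation that these ingredients alone prove the theorem.

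Other works relate parallel difference vectors to log-odds [8, 11], or derive additive structure from requirements on compositional generalization [9]. They concern different statements from the one proved here.

## 3. Decomposable Embeddings and Dual Bases

We first fix the geometric notions. Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_k$ be a product of $k\ge1$ nonempty finite sets, with elements $z=(z_1,\dots,z_k)$. As in [1], the symbol $z_i$ also records which factor it belongs to.

**Definition 1** (Decomposable embeddings [1]). A map $z\mapsto \mathbf u_z\in\mathbb R^d$ is *decomposable* if one can assign a vector $\mathbf u_{z_i}\in\mathbb R^d$ to each value $z_i$ of each factor so that
$$
\mathbf u_z=\mathbf u_{z_1}+\dots+\mathbf u_{z_k}\qquad\text{for all } z\in\mathcal Z. \tag{1}
$$

Allowing an extra constant vector on the right gives the same notion, since the constant can be added to every $\mathbf u_{z_1}$.

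Now let $\mathbf b_1,\dots,\mathbf b_d$ be a basis of $\mathbb R^d$, and let $B$ be the matrix with rows $\mathbf b_j^\top$. The columns $\mathbf w_1,\dots,\mathbf w_d$ of $B^{-1}$ form the *dual basis*, and the identity $\mathbf u=B^{-1}B\mathbf u$ reads
$$
\mathbf u=\sum_{j=1}^d(\mathbf u^\top\mathbf b_j)\,\mathbf w_j\qquad\text{for all }\mathbf u\in\mathbb R^d. \tag{2}
$$

## 4. Decomposability in Vision-Language Models

We now turn to the probabilistic setting of [1]. A VLM assigns vectors $\mathbf u_x,\mathbf v_y\in\mathbb R^d$ to texts $x$ and images $y$ from finite sets $\mathcal X$ and $\mathcal Y$. These vectors define a strictly positive distribution by
$$
\log p(x,y)=\mathbf u_x^\top\mathbf v_y+c, \tag{3}
$$
where $c$ is a normalizing constant. Each concept $z\in\mathcal Z$ is expressed by a text $x(z)\in\mathcal X$. An image $y$ then determines a distribution on concepts,
$$
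p(z\mid y):=\frac{p(x(z),y)}{m(y)},\qquad m(y):=\sum_{z\in\mathcal Z}p(x(z),y), \tag{4}
$$
whose $i$-th marginal we denote by $p(z_i\mid y)$. All of these quantities are positive.

The next statement combines Proposition 7 of [1], which is (a) ⇔ (b), with its corollary, which is (a) ⇔ (c).

**Proposition 2** (Trager et al. [1]). *If the vectors $\mathbf v_y$, $y\in\mathcal Y$, span $\mathbb R^d$, then the following are equivalent.*

*(a) The map $z\mapsto\mathbf u_{x(z)}$ is decomposable.*

*(b) There are real-valued functions $q_0,\dots,q_k$ with $p(x(z),y)=q_0(y)\prod_{i=1}^k q_i(z_i,y)$ for all $z$ and $y$.*

*(c) The factors are independent given each image: $p(z\mid y)=\prod_{i=1}^k p(z_i\mid y)$ for all $z$ and $y$.*

The proof, given in Appendix A, names the summands explicitly. Choose images $y_1,\dots,y_d$ whose embeddings form a basis, with dual basis $\mathbf w_1,\dots,\mathbf w_d$. Under (c), the embedding $\mathbf u_{x(z)}$ is a constant vector plus the sum over $i$ of
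$$
\mathbf u_{z_i}=\sum_{j=1}^d\log p(z_i\mid y_j)\,\mathbf w_j. \tag{5}
$$
Thus the coordinates of the vector for "red" are the log-probabilities of "red" in $d$ reference images.

**Corollary 3** (Ideal words from marginals). *Suppose that $\mathbf v_{y_1},\dots,\mathbf v_{y_d}$ form a basis and that the factors are independent given each $y_j$. Then $z\mapsto\mathbf u_{x(z)}$ is decomposable, and the summands of every decomposition agree with (5) up to one translation per factor.*

In particular, subtracting from (5) its mean over $\mathcal Z_i$ gives the centered ideal words of [1]. That a spanning set of images suffices was already noted in [2, Proposition 4].

**Example 4.** The spanning hypothesis cannot be dropped. Take $d=2$, $\mathcal Z=\{0,1\}^2$, $\mathbf u_{x(z)}=(0,z_1z_2)$, and a single image with $\mathbf v_y=(1,0)$. Then $p(z\mid y)$ is uniform, so (c) holds. However, (1) would force $\mathbf u_{x(0,0)}+\mathbf u_{x(1,1)}=\mathbf u_{x(0,1)}+\mathbf u_{x(1,0)}$, which is false.

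The failure in this example lies in a direction that no image detects. Once such directions are projected away, our argument applies again, and it applies equally to terms that involve several factors. For $I\subseteq\{1,\dots,k\}$, we write $z_I=(z_i)_{i\in I}$.

**Proposition 5** (General factorizations). *Let $\mathcal I$ be a nonempty family of subsets of $\{1,\dots,k\}$, let $\mathcal Y_0\subseteq\mathcal Y$, and let $P$ be the orthogonal projection onto $S=\operatorname{Span}(\mathbf v_y: y\in\mathcal Y_0)$. Then $p(x(z),y)$ has the form $\prod_{I\in\mathcal I}q_I(z_I,y)$ on $\mathcal Z\times\mathcal Y_0$ if and only if $P\mathbf u_{x(z)}$ has the form $\sum_{I\in\mathcal I}\mathbf u_I(z_I)$ on $\mathcal Z$.*

If $I,J,K$ partition the factors and $\mathcal I=\{I\cup K,\,J\cup K\}$, the product form is the usual criterion for $z_I$ and $z_J$ to be independent given $z_K$ and $y$ [10]. This is the situation that [2, Proposition 4] describes through interaction components.

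## 5. Conclusion

We have shown that, in coordinates given by images, the decomposition into ideal words is the logarithm of the independence identity. Averaging remains useful for *approximating* an embedding that is not decomposable, as in [1], but the exact equivalence does not require it.

# Supplementary Material

Appendix A proves the statements of Section 4. Appendix B compares the proof of Proposition 2 with the earlier ones.

## A. Proofs

**Proposition 2** (restated). *If the image embeddings span $\mathbb R^d$, then (a) decomposability, (b) factorization of $p(x(z),y)$, and (c) independence of the factors given each image are equivalent.*

*Proof.* (a) ⇒ (b). By (1) and (3), we may take $q_0=e^c$ and $q_i(z_i,y)=\exp(\mathbf u_{z_i}^\top\mathbf v_y)$.

(b) ⇒ (c). Fix $y$ and put $s_i=\sum_{z_i}q_i(z_i,y)$. Summing (b) over $z$ gives $q_0(y)s_1\cdots s_k=m(y)>0$, so $p(z\mid y)=\prod_i\big(q_i(z_i,y)/s_i\big)$. Each factor of this product sums to one, so summing out the others shows that the $i$-th factor is $p(z_i\mid y)$.

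(c) ⇒ (a). By (3), (4) and (c),
$$
\mathbf u_{x(z)}^\top\mathbf v_y=\log m(y)-c+\sum_{i=1}^k\log p(z_i\mid y).
$$
Choose a basis $\mathbf v_{y_1},\dots,\mathbf v_{y_d}$ among the image embeddings and substitute into (2):
$$
\mathbf u_{x(z)}=\underbrace{\sum_{j=1}^d\big(\log m(y_j)-c\big)\,\mathbf w_j}_{\text{constant}}\;+\;\sum_{i=1}^k\;\underbrace{\sum_{j=1}^d\log p(z_i\mid y_j)\,\mathbf w_j}_{\text{depends only on }z_i}.
$$
Adding the constant to the term $i=1$ gives (1). ∎

**Corollary 3** (restated). *Independence given $d$ images whose embeddings form a basis implies decomposability, with summands (5) up to one translation per factor.*

*Proof.* The proof of (c) ⇒ (a) uses (c) only at $y_1,\dots,y_d$. In any decomposition, $\mathbf u_{z_i}-\mathbf u_{z_i'}=\mathbf u_{x(z)}-\mathbf u_{x(z')}$ whenever $z$ and $z'$ agree outside the $i$-th factor. The differences within each factor are therefore the same in all decompositions. ∎

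**Proposition 5** (restated). *The probabilities $p(x(z),y)$, $y\in\mathcal Y_0$, are products over $\mathcal I$ if and only if $P\mathbf u_{x(z)}$ is a sum over $\mathcal I$.*

*Proof.* For $y\in\mathcal Y_0$ we have $\log p(x(z),y)=(P\mathbf u_{x(z)})^\top\mathbf v_y+c$. Given the sum, take $q_I(z_I,y)=\exp(\mathbf u_I(z_I)^\top\mathbf v_y)$ and multiply one of these functions by $e^c$.

Given the product, no $q_I$ vanishes, because $p>0$. Choose a basis $\mathbf v_{y_1},\dots,\mathbf v_{y_r}$ of $S$ with $y_j\in\mathcal Y_0$, and let $\mathbf w_1,\dots,\mathbf w_r$ be its dual basis in $S$. Applying (2) within $S$ gives
$$
P\mathbf u_{x(z)}=-c\sum_{j=1}^r\mathbf w_j+\sum_{I\in\mathcal I}\;\sum_{j=1}^r\log|q_I(z_I,y_j)|\,\mathbf w_j .
$$
The constant can be added to any one of the terms indexed by $\mathcal I$. ∎

## B. Comparison with Earlier Proofs

**The original proof.** The substantial direction of the theorem is the one that produces a decomposition. In [1] it has five steps:

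1. Take logarithms of the functions $q_i$.
2. Center each $\log q_i$ over $\mathcal Z_i$, and compensate in $\log q_0$.
3. Define candidate vectors by averaging the embeddings over $\mathcal Z$ and over its slices, using the formulas for the centered decomposition.
4. Verify that the centered functions are the corresponding averages of $\log p$, and hence are given by inner products with the candidates.
5. Use the spanning hypothesis to pass from inner products to vectors.

Our proof keeps only counterparts of the first and last steps. In [1], the spanning hypothesis is used to *test* a candidate, which must first be constructed and computed with. In the form (2), the same hypothesis *produces* the decomposition, so steps 2–4 disappear and nothing replaces them.

Arranging the statements in a cycle also reduces the four implications proved in [1] to three. Moreover, the proof of Proposition 2 takes logarithms only of probabilities, so the functions $q_i$ need not be assumed positive.

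**The proof by interaction decompositions.** The route in [2] first splits the space of embeddings into a direct sum of $2^k$ interaction spaces, with projections given by inclusion–exclusion over averaging operators. It then characterizes conditional independence by the vanishing of inner products with certain components, and finally specializes to the case where only components of order zero and one survive. That framework gives more than Proposition 2, since it also treats factorizations of the conditioning variable. The proof in Appendix A uses none of it.
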